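# Minimax Regret for Corrupted Sparse Contextual Bandits with Knapsacks, without Coverage Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider sparse linear contextual bandits with knapsacks in which an adversary corrupts both rewards and resource consumption. Wang, Li, Zong, Ma and Jiang (2026) obtain regret $\widetilde O(T^{2/3}+C_ZT^{1/3})$ under a population-design assumption, where $C_Z$ is the priced corruption. Their $\widetilde O(\sqrt T+C_Z)$ bound requires conditions on the algorithm's own trajectory. We give an algorithm with regret $\widetilde O(K\sqrt{s(1+Z)T})+O(\mathbb E C_Z)$ for $K$ actions, sparsity $s$ and price scale $Z$. It needs no design or coverage condition and no corruption bound. The dimension and the number of resources enter only through logarithms. A lower bound shows that, in high dimension, the dependence on $K,s,Z,T$ and $C_Z$ is optimal. The optimal estimator takes exponential time. A polynomial-time version has regret $\widetilde O(K\sqrt{d(1+Z)T}+K\sqrt d\,\mathbb E C_Z)$ under the same assumptions. Observed budgets are never exceeded.

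## 1. Introduction

In contextual bandits with knapsacks (CBwK), each action earns an uncertain reward and draws on several finite budgets. Wang et al. (2026) introduced a sparse linear version in which both kinds of feedback can be falsified. Falsified consumption misleads the estimator, moves the resource prices and changes the stopping time.

Their algorithms need narrow confidence intervals for each action, and hence well-conditioned data for each action. Forced exploration supplies such data at a cost of order $T^{2/3}$. For the $\sqrt T$ rate, good conditioning is assumed along the realized trajectory, which the adversary can influence. They ask for weaker trajectory conditions and note that no matching lower bound is available.

We remove these conditions and determine the minimax rate. Our method, Robust Inverse-Gap Primal–Dual learning (RIPD), controls prediction error under its own sampling distribution and does not try to identify the coefficients. Table 1 compares the guarantees, with $h=1+Z$.

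**Table 1.** Regret orders, omitting logarithms and expectations.

| Method | Additional conditions | Regret | Time per round |
|---|---|---|---|
| Wang et al., forced | Population design | $T^{2/3}+C_ZT^{1/3}$, other parameters fixed | Polynomial |
| Wang et al., on-policy | Realized design; a corruption bound or recommendation coverage | $h\kappa^{-1}\sqrt{sKT}+\kappa^{-1}KC_Z$ | Polynomial |
| RIPD, joint net | None | $K\sqrt{shT}+C_Z$ | Exponential in $Ks$ |
| RIPD, separate nets | None | $K\sqrt{shT}+KC_Z$ | Exponential in $s$ |
| RIPD, ridge | None | $K\sqrt{dhT}+K\sqrt d\,C_Z$ | Polynomial |
| Lower bound | $d\ge Ks$ | $\min\{T,\,K\sqrt{shT}+C_Z\}$ | |

The on-policy row takes a constant noise level and omits burn-in and recommendation-coverage factors. Its curvature satisfies $\kappa=O(1/d)$; see Section 4.3.

### 1.1 Main Contributions

**1. Additive corruption cost without coverage or tuning.** We introduce a divergence that is quadratic for small errors and linear for large ones, and an online estimator for it. The influence of an observation is capped in inverse proportion to its sampling probability. Corruption then enters the regret with a universal constant.

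**2. Square-root dependence on the price scale.** The clean term grows as $\sqrt Z$ instead of $Z$. With $Z=T/B_{\min}\ge1$, it is $\widetilde O(KT\sqrt{s/B_{\min}})$. This is $o(T)$ once the smallest budget exceeds $K^2s$ by a polylogarithmic factor. A bound of order $Z\sqrt T$ requires $B_{\min}\gg\sqrt T$.

**3. Logarithmic dependence on the number of resources.** Separate online regressions for $m$ resources ordinarily cost a factor $\sqrt m$. We charge the price learner for the estimation that its prices make necessary, and the two costs cancel.

**4. A matching lower bound.** It holds even when the corruption level is known.

**Relation to closest work.** The model, benchmark, corruption measure and safety rule are those of Wang et al. (2026), and we keep their resource guarantees. Theorem 1 and Corollary 1 improve their regret guarantees for both known and unknown corruption with one algorithm.

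### 1.2 Related Work

**Contextual bandits with knapsacks.** With clean feedback, regret proportional to $h\sqrt T$ is known for linear models (Agrawal and Devanur 2016), policy classes (Agrawal et al. 2016) and regression oracles (Han et al. 2023, Slivkins et al. 2024). The linear instantiation of Han et al. also grows as $\sqrt m$. Ma et al. (2023) study sparse models, and Guo and Liu (2025) treat budgets down to order $\sqrt T$. A recent preprint studies general stochastic constraints (arXiv:2612.35010); we have not compared its rates with the corruption-free case of ours.

Without contexts, relative error of order $B_{\min}^{-1/2}$ is due to Badanidiyuru et al. (2018). The contextual small-budget impossibility of Badanidiyuru et al. (2014) concerns benchmarks no larger than the budget and is consistent with our bound.

**Corruption-robust bandits.** Following Lykouris et al. (2018), He et al. (2022) and Liu et al. (2024) obtained sharp bounds for linear models. Wei et al. (2022) and Hanna et al. (2023) adapt to an unknown corruption level. Among regression-based methods, Chen et al. (2020) treat Huber contamination, Foster et al. (2020) treat mean-square misspecification, and Qin and Zhang (2026) tune exploration to a supplied corruption level. These results have no budgets.

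Exponential weights over policies, placed inside the Lagrangian scheme of Immorlica et al. (2022), can also absorb our type of corruption additively. The natural policy class has logarithmic size $\widetilde O(Kms)$, so the standard analysis gives a clean term $hK\sqrt{msT}$. Ours is smaller by $\sqrt{hm}$, up to logarithms.

**Origins of the tools.** Inverse-gap sampling is due to Abe and Long (1999) and Foster and Rakhlin (2020). Foster and Krishnamurthy (2021) used triangular discrimination for small-loss bounds, and our divergence is a truncated form of it. Estimation through bounded pairwise tests goes back to Huber (1965) and to $\rho$-estimation (Baraud et al. 2017). The ridge weights combine the uncertainty weights of He et al. (2022) with variance weights (Zhou et al. 2021). The price update is Prod (Cesa-Bianchi et al. 2007). Paying for threshold restarts with negative regret adapts an idea from corralling (Agarwal et al. 2017, Foster et al. 2020).

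## 2. Model, Feedback, and Benchmark

### 2.1 Interaction and Feedback

There are $T$ rounds, $K$ actions and $m$ resources with budgets $B_i>0$. A null action has zero reward and zero consumption. Put $K_0=K+1$ and $B_{\min}=\min_iB_i$.

Let $\mathcal F_{t-1}$ be the full history before round $t$, and let $\mathcal G_t$ also contain the context $x_t\in\mathbb R^d$. The clean means are
$$r^0(a,x)=\langle\mu_a^\star,x\rangle,\qquad b_i^0(a,x)=\langle w_{a,i}^\star,x\rangle .$$

**Assumption 1 (Sparse linear model).** Given $\mathcal F_{t-1}$, the context has a fixed law $\mathcal D$, and $\|x_t\|_2\le1$. Clean outcomes lie in $[0,1]$ and have the means above given $\mathcal G_t$. Each coefficient vector has at most $s$ nonzero entries and Euclidean norm at most $R$. The bounds $1\le s\le d$ and $R>0$ are supplied.

The adversary sees the history, the context and the clean outcomes. It adds $c_t^r(a)$ and $c_{t,i}^b(a)$ to them, producing $r_t(a),b_{t,i}(a)\in[0,1]$. Given $\mathcal G_t$, the learner's draw $a_t$ is independent of these outcomes and corruptions. Only $r_t(a_t)$ and $b_t(a_t)$ are revealed.

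### 2.2 Benchmark and Effective Corruption

Let $V^{\rm UB}$ be the maximum of $T\,\mathbb E_x\sum_a y(a|x)r^0(a,x)$ over randomized policies $y$, which may use the null action, subject to $T\,\mathbb E_x\sum_a y(a|x)b_i^0(a,x)\le B_i$ for every $i$. Regret is
$$\operatorname{Reg}(T)=V^{\rm UB}-\mathbb E\sum_{t=1}^T r^0(a_t,x_t).$$

**Assumption 2 (Price scale).** A number $Z>0$ with $ZB_{\min}\ge V^{\rm UB}$ is supplied.

The value $Z=T/B_{\min}$ always qualifies. Corruption is measured by
$$C_Z=\sum_t\max_a\{|c_t^r(a)|+Z\|c_t^b(a)\|_\infty\},\qquad C_b=\sum_t\|c_t^b(a_t)\|_\infty\le C_Z/Z .$$
We also write
$$h=1+Z,\quad W=\min\{T,ZB_{\min}\},\quad Z_i=W/B_i,\quad \ell=\log\bigl(4dT(1+R)\bigr),\quad L=1+\log_2(m+1).$$
Thus $V^{\rm UB}\le W\le T$ and $Z_i\le Z$. The letter $C$ alone denotes a universal constant.

## 3. Robust Online Estimation

### 3.1 A Divergence and the Estimator Interface

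For $u,v,\nu\ge0$, let $D_\nu(u,v)=(|u-v|-\nu)_+^2/(u+v)$, with $0/0=0$. For $f,g,p\in\mathbb R_+^K$ and $\tau>0$, define
$$H_{p,\tau}(f,g)=\min_{\nu\ge0}\Bigl\{\tau\nu+\sum_{a=1}^K p(a)D_\nu(f(a),g(a))\Bigr\}.\tag{1}$$
Errors up to $\nu$ in all coordinates are forgiven at the linear price $\tau\nu$. The remainder is measured on the scale of the variance.

A *channel* is either the reward or one resource. For a fixed channel, let $f_t^\star$, $y_t$ and $c_t$ be the vectors, indexed by non-null actions, of clean means, corrupted outcomes and corruptions.

An estimator has an input $\gamma\ge1$. After seeing $x_t$, it predicts $\hat f_t\in[0,1]^K$. It then receives a weight $\omega_t\in[0,1]$, the positive sampling probabilities $p_t$ of $a_t$, and the feedback. Both $\omega_t$ and $p_t$ are $\mathcal G_t$-measurable. Rounds of weight zero are skipped.

**Definition 1.** An estimator has *cost* $(\mathcal E,\alpha)$, with $\mathcal E\ge1$, if for every $\gamma\ge1$, every starting round $t_0$ and all such sequences $(\omega_t,p_t)$,
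$$\mathbb E\Bigl[\sum_{t\ge t_0}\omega_tH_{p_t,1/\gamma}(\hat f_t,f_t^\star)\Bigm|\mathcal F_{t_0-1}\Bigr]\le\mathcal E+\frac\alpha\gamma\,\mathbb E\Bigl[\sum_{t\ge t_0}\omega_t\|c_t\|_\infty\Bigm|\mathcal F_{t_0-1}\Bigr].\tag{2}$$

### 3.2 Aggregation by Pairwise Tests

Let $\nu^\star$ be the smallest minimizer in (1), and set
$$\psi_{f,g}(a)=\operatorname{sign}(f(a)-g(a))\,\frac{(|f(a)-g(a)|-\nu^\star)_+}{f(a)+g(a)} .$$
With $(p,\tau)=(p_t,\tau_t)$, the evidence for $f$ against $g$ in round $t$ is
$$A_t(f,g)=\psi_{f,g}(a_t)\Bigl(y_t(a_t)-\frac{f(a_t)+g(a_t)}2\Bigr),$$
and it is zero if $a_t$ is null. Note that $A_t$ is antisymmetric and $|A_t|\le1$.

Given predictors $f_t^1,\dots,f_t^J\in[0,1]^K$, start from uniform weights $\rho_1$ and use
$$\hat f_t=\sum_j\rho_t(j)f_t^j,\qquad \rho_{t+1}(j)=\rho_t(j)\Bigl(1+\frac{\omega_t}{160}\sum_k\rho_t(k)A_t(f_t^j,f_t^k)\Bigr).\tag{3}$$
By antisymmetry, $\rho_{t+1}$ is again a probability vector.

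**Proposition 1 (Robust aggregation).** Suppose $\omega_t,p_t,\tau_t$ and the predictors are $\mathcal G_t$-measurable. With $H_t=H_{p_t,\tau_t}$,
$$\mathbb E\sum_t\omega_tH_t(\hat f_t,f_t^\star)\le C\Bigl(\log J+\mathbb E\min_j\sum_t\omega_tH_t(f_t^j,f_t^\star)+\mathbb E\sum_t\omega_t\tau_t\|c_t\|_\infty\Bigr).$$

### 3.3 Three Concrete Estimators

Let $\mathcal N$ be a Euclidean $1/T$-net of the $s$-sparse vectors of norm at most $R$, with $|\mathcal N|\le\binom ds(1+2RT)^s\le e^{s\ell}$. All linear predictions are clipped to $[0,1]$.

**Joint net.** Apply (3) with $\tau_t=1/\gamma$ to the predictors indexed by $\mathcal N^K$.

**Separate nets.** For each action $a$, apply the scalar version of (3) to the predictors indexed by $\mathcal N$. Use $p=1$, threshold $\tau_t=1/(\gamma p_t(a))$ and weight $\omega_t'=\omega_t\mathbf 1\{a_t=a\}$.

**Ridge.** Proceed action by action in the same way, replacing the net by one ridge predictor for each $\beta>0$ with $\beta^2\in\{1,2,4,\dots,2^{\lceil\log_2T\rceil}\}$. This predictor uses
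$$\Sigma_t=R^{-2}I+\sum_{u<t}w_ux_ux_u^\top,\qquad \theta_t=\Sigma_t^{-1}\sum_{u<t}w_ux_uy_u(a),\qquad f_t=\operatorname{clip}(\langle\theta_t,x_t\rangle),$$
with $\sigma_t=\|x_t\|_{\Sigma_t^{-1}}$, $\bar\tau_t=\min\{1,\tau_t\}$ and
$$w_t=\omega_t'\min\Bigl\{\frac1{f_t+1/T},\ \frac{\bar\tau_t}{\beta\sigma_t},\ \frac1{\sigma_t^2}\Bigr\}.\tag{4}$$
The last two entries are infinite when $\sigma_t=0$.

**Proposition 2 (Costs of the concrete estimators).** Under Assumption 1, these three estimators have respective costs
$$(CKs\ell,\ C),\qquad(CKs\ell,\ CK),\qquad(CKd\ell^2,\ CK\sqrt{d\ell}).$$

Appendix A proves both propositions.

## 4. Robust Learning with Unknown Corruption

### 4.1 Algorithm and Inputs

Take an estimator of cost $(\mathcal E,\alpha)$, and set
$$\gamma=\max\Bigl\{K_0,\sqrt{\frac{K_0T}{20h\mathcal EL}}\Bigr\},\qquad\Phi=10\gamma h\mathcal E .$$
The price of resource $i$ is $Z_iq_{t,i}$, where $q_t$ is a distribution on $\{0,1,\dots,m\}$ and coordinate $0$ is slack.

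**Algorithm 1 (RIPD).** Start with uniform $q_1$, caps $\bar q_i=0$ and one reward estimator. In round $t$:

1. **Safety.** If the observed use of some resource $i$ exceeds $B_i-1$, play null for all remaining rounds. Otherwise the round is *active*.
2. **Restarts.** For each $i\in[m]$, let $\phi_{t,i}=\mathbf 1\{q_{t,i}>\bar q_i\}$. If $\phi_{t,i}=1$, set $\bar q_i=2q_{t,i}$ and start a fresh estimator for resource $i$.
3. **Scores.** Observe $x_t$ and compute $\hat F_t(a)=\hat r_t(a)-\sum_{i=1}^mZ_iq_{t,i}\hat b_{t,i}(a)$, with score zero for null. Let $\hat a_t$ maximize the score over all $K_0$ actions.
4. **Sampling.** For $a\ne\hat a_t$, set $p_t(a)=1/\bigl(K_0+\gamma(\hat F_t(\hat a_t)-\hat F_t(a))\bigr)$. Give the remaining mass to $\hat a_t$, and draw $a_t\sim p_t$.
5. **Estimation.** Update the reward estimator with weight $1$ and estimator $i$ with weight $q_{t,i}/\bar q_i\le1$.
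6. **Prices.** Let $g_{t,i}=Z_ib_{t,i}(a_t)-W/T$ for $i\in[m]$, and $g_{t,0}=\phi_{t,0}=0$. Set
$$q_{t+1,i}\propto q_{t,i}\Bigl(1+\frac{g_{t,i}-\Phi\phi_{t,i}}{4\Phi}\Bigr).$$

### 4.2 Regret and Resource Guarantees

**Theorem 1 (Regret and resource control without coverage).** Under Assumptions 1 and 2, Algorithm 1 with an estimator of cost $(\mathcal E,\alpha)$ satisfies
$$\operatorname{Reg}(T)\le28\sqrt{hK_0\mathcal ELT}+(10\alpha+1)\,\mathbb E[C_Z].$$
On every realization, the observed use of resource $i$ is at most $B_i$ and its clean use is at most $B_i+C_b$.

**Proof overview.** The best action at the current prices is at least as good as null, so its priced consumption is at most one. This gives a one-round regret bound in terms of $H$ that does not involve the score range. Since $H$ is homogeneous of degree one, resource errors are multiplied by $Z$, whereas squared errors would be multiplied by $Z^2$. This produces the factor $\sqrt h$.

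Each restart for resource $i$ adds at most $\Phi q_{t,i}$ to the estimation cost. The fee in Step 6 puts the same quantity into the price bound with the opposite sign. What remains is the fee paid by a single comparator resource, which restarts at most $L$ times. Appendix B gives the details.

### 4.3 Concrete Rates

Substituting Proposition 2 into Theorem 1 gives the following.

**Corollary 1 (Concrete rates).** Under Assumptions 1 and 2 alone:

(i) **Joint net.** $\operatorname{Reg}(T)\le C\bigl(K\sqrt{shT\ell L}+\mathbb E[C_Z]\bigr)$.

(ii) **Separate nets.** $\operatorname{Reg}(T)\le C\bigl(K\sqrt{shT\ell L}+K\,\mathbb E[C_Z]\bigr)$.

(iii) **Ridge.** $\operatorname{Reg}(T)\le C\bigl(K\ell\sqrt{dhTL}+K\sqrt{d\ell}\,\mathbb E[C_Z]\bigr)$.

The arithmetic costs per round are $me^{O(Ks\ell)}$, $mKe^{O(s\ell)}$ and $\widetilde O(mKd^2)$, respectively.

**Comparison of rates.** The on-policy bound of Wang et al. contains the inverse of a restricted curvature $\kappa$. Apply their curvature inequality to the $d$ coordinate vectors and sum. Since $\|x\|_2\le1$, this gives $\kappa\le2/d$ whenever some action reaches their sample threshold.

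At a constant noise level, their bound is therefore at least of order $hd\sqrt{sKT}+KdC_Z$. Part (i) removes the factor $d$ from both terms. The polynomial-time bound (iii) saves $\sqrt d$ in the corruption term and, up to logarithms, has a smaller clean term whenever $K\le hsd$.

## 5. A Matching Lower Bound

**Theorem 2 (Minimax lower bound).** Let $K\ge4$, $s\ge2$, $\min\{d,T\}\ge Ks$ and $R\ge\sqrt s$. Take one resource with $1\le B\le T/4$, and let $Z=T/B$ and $\Gamma\ge0$. Consider any algorithm that respects the observed budget, even one that knows $\Gamma$. Some instance satisfying Assumption 1 and $C_Z\le\Gamma$ has
$$\operatorname{Reg}(T)\ge C^{-1}\min\{T,\ K\sqrt{sZT}+\Gamma\}.$$

In this range, Corollary 1(i) and the trivial bound $T$ are optimal within $O(\sqrt{\ell L})$ in the clean term and within a constant in the corruption term. The proof is in Appendix C.

## 6. Conclusion and Limitations

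Corrupted sparse CBwK can be learned at the minimax rate without design conditions or knowledge of the corruption level. Our guarantees hold in expectation, and they use the model's requirement that corruption be fixed before the action is drawn. The optimal estimator is computationally expensive, and the polynomial-time estimator does not exploit sparsity. We do not determine whether the rate of Corollary 1(i) is attainable in polynomial time.

## Appendix A. Proofs of the Estimation Guarantees

We take $t_0=1$. For a later start, the same arguments apply conditionally on $\mathcal F_{t_0-1}$.

### A.1 Properties of the Divergence

**Lemma 1.** Write $H=H_{p,\tau}$.

(a) $H$ is symmetric. It is subadditive and positively homogeneous in the pair $(f,g)$, and hence convex.

(b) $H(f,g)\le\min\{\tau\|f-g\|_\infty,\ \sum_ap(a)D_0(f(a),g(a))\}$.

(c) $H(f,g)\le3H(f,e)+3H(e,g)$ for every $e\in\mathbb R_+^K$.

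(d) If $p$ is positive, then $H(f,g)\le\sum_ap(a)H_{1,\tau/p(a)}(f(a),g(a))$.

*Proof.* (a) We have $D_\nu(u,v)=\sup_{z\in\mathbb R}\{2z(u-v)-2\nu|z|-z^2(u+v)\}$, a supremum of linear functions of $(u,v,\nu)$. Minimizing over $\nu$ preserves subadditivity and homogeneity.

(b) Take $\nu=\|f-g\|_\infty$ or $\nu=0$.

(c) It suffices to show $D_{\nu_1+\nu_2}(u,v)\le3D_{\nu_1}(u,e)+3D_{\nu_2}(e,v)$ for scalars $u\le v$. If $e\le v$, the triangle inequality and Cauchy–Schwarz give
$$(|u-v|-\nu_1-\nu_2)_+^2\le(u+2e+v)\bigl(D_{\nu_1}(u,e)+D_{\nu_2}(e,v)\bigr),$$
and $u+2e+v\le3(u+v)$.

If $e>v$, then $D_{\nu_1+\nu_2}(u,v)\le D_{\nu_1}(u,v)\le D_{\nu_1}(u,e)$. The last step holds because $(z-u-\nu_1)_+$ and $(z-u-\nu_1)_+/(z+u)$ are both nondecreasing in $z\ge u$.

(d) The right side equals $\sum_a\min_{\nu_a}\{\tau\nu_a+p(a)D_{\nu_a}(f(a),g(a))\}$. Use $\nu=\max_a\nu_a$ in (1). ∎

### A.2 Moments of a Pairwise Test

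**Lemma 2.** Let $\bar y=\mathbb E[y_t\mid\mathcal G_t]$ and $H=H_t$. For $\mathcal G_t$-measurable $f,g\in[0,1]^K$,
$$\mathbb E[A_t(f,g)\mid\mathcal G_t]\ge\tfrac18H(f,g)-9H(f,\bar y),\qquad\mathbb E[A_t(f,g)^2\mid\mathcal G_t]\le5H(f,g)+H(f,\bar y).$$

*Proof.* Write $\psi=\psi_{f,g}$ and suppress the action index in sums. The objective in (1) is convex and differentiable, with derivative $\tau-2\sum p|\psi|$ at $\nu^\star$. Thus $\sum p|\psi|\le\tau/2$, with equality if $\nu^\star>0$. It follows that
$$\sum p\psi^2(f+g)=\sum pD_{\nu^\star}\le H(f,g),\qquad\sum p\psi(f-g)=\sum pD_{\nu^\star}+\frac{\tau\nu^\star}2\ge\frac12H(f,g).\tag{5}$$

Write $H(f,\bar y)=\tau\nu'+\sum pD'$, where $D'=D_{\nu'}(f,\bar y)$. In each coordinate,
$$|\bar y-f|\le\nu'+\sqrt{D'(\bar y+f)}.\tag{6}$$
Hence $\bar y+f\le2f+\nu'+D'/2+(\bar y+f)/2$, that is, $\bar y+f\le4f+2\nu'+D'$. Since $\psi^2\le|\psi|\le1$,
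$$\sum p\psi^2(\bar y+f)\le4H(f,g)+H(f,\bar y).\tag{7}$$

For $y,z\in[0,1]$ we have $(y-z)^2\le y+z$. The second moment is therefore at most $\sum p\psi^2(\bar y+(f+g)/2)$, and (5) and (7) give the second claim.

The mean equals $\frac12\sum p\psi(f-g)+\sum p\psi(\bar y-f)$. By (6) and the arithmetic–geometric mean inequality,
$$|\psi||\bar y-f|\le\nu'|\psi|+\psi^2(\bar y+f)/32+8D'.$$
By (7), the $p$-weighted sum of the right side is at most $H(f,g)/8+9H(f,\bar y)$. Combining this with (5) proves the first claim. ∎

### A.3 Proof of Proposition 1

Write the update (3) as $\rho_{t+1}(j)=\rho_t(j)(1+z_{t,j})$, so that $|z_{t,j}|\le1/160$. Put $\mu_{t,j}=\mathbb E[z_{t,j}-2z_{t,j}^2\mid\mathcal G_t]$. Jensen's inequality, $\omega_t^2\le\omega_t$ and Lemma 2 give
$$\mu_{t,j}\ge\frac{\omega_t}{160}\sum_k\rho_t(k)\Bigl[\frac{H_t(f_t^j,f_t^k)}{16}-10H_t(f_t^j,\bar y_t)\Bigr]\ge\frac{\omega_t}{2560}\bigl[H_t(f_t^j,\hat f_t)-160H_t(f_t^j,\bar y_t)\bigr].$$
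The second step uses convexity.

For $z\ge-1/2$ we have $1/(1+z)\le1-z+2z^2$. Therefore $\mathbb E[(1+z_{t,j})^{-1}\mid\mathcal G_t]\le e^{-\mu_{t,j}}$, and $\rho_{t+1}(j)^{-1}\exp(\sum_{u\le t}\mu_{u,j})$ is a supermartingale starting at $J$. Since $\rho_{T+1}(j)\le1$, we obtain $\mathbb E\exp(\sum_t\mu_{t,j})\le J$. Summing over $j$ and applying Jensen's inequality yields $\mathbb E\max_j\sum_t\mu_{t,j}\le2\log J$.

Consequently
$$\Xi=\max_j\sum_t\omega_t\bigl[H_t(f_t^j,\hat f_t)-160H_t(f_t^j,\bar y_t)\bigr]$$
satisfies $\mathbb E\Xi\le5120\log J$. By Lemma 1(b) and two uses of Lemma 1(c), every $j$ satisfies
$$\sum_t\omega_tH_t(\hat f_t,f_t^\star)\le3\Xi+1443\sum_t\omega_tH_t(f_t^j,f_t^\star)+1440\sum_t\omega_t\tau_t\|\bar y_t-f_t^\star\|_\infty .$$
Finally, $\|\bar y_t-f_t^\star\|_\infty\le\mathbb E[\|c_t\|_\infty\mid\mathcal G_t]$. Minimize over $j$ and take expectations. ∎

### A.4 The Ridge Predictors

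Fix a channel and an action $a$, with coefficient $\theta^\star$. In this subsection $f_t^\star$, $c_t$ and the clean noise $\eta_t$ are the scalars for this action. Let $\widetilde C=\sum_t\omega_t'\bar\tau_t|c_t|\le T$ and $Q=4d\ell$.

**Lemma 3.** The ridge predictions $f_t^\beta$ satisfy
$$\mathbb E\min_\beta\sum_t\omega_t'H_{1,\tau_t}(f_t^\beta,f_t^\star)\le C\bigl(Q\ell+\sqrt Q\,\mathbb E\widetilde C\bigr).$$

*Proof.* Fix $\beta$. Put $\Delta_t=\langle\theta_t-\theta^\star,x_t\rangle$ and $\xi_t=w_t\sigma_t^2\le1$. Clipping gives $|f_t-f_t^\star|\le|\Delta_t|$. Since $w_t\le T$,
$$\sum_t\xi_t\le2\sum_t\log(1+\xi_t)=2\log\frac{\det\Sigma_{T+1}}{\det\Sigma_1}\le2d\log(1+R^2T^2)\le Q .$$

**Reduction to squared error.** Apply Lemma 1(b) according to which entry attains the minimum in (4).

- *First entry.* Then $\omega_t'H_{1,\tau_t}\le\omega_t'D_0(f_t,f_t^\star)\le2w_t\Delta_t^2+1/T$. Indeed, either $f_t+1/T\le2(f_t+f_t^\star)$ or $D_0\le f_t+f_t^\star<1/T$.
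- *Second entry.* Since $D_0\le|\Delta_t|$, we have $\omega_t'H_{1,\tau_t}\le\omega_t'\bar\tau_t|\Delta_t|=\beta w_t\sigma_t|\Delta_t|\le(\beta^2\xi_t+w_t\Delta_t^2)/2$.
- *Third entry.* Then $\omega_t'H_{1,\tau_t}\le\omega_t'=\xi_t$.

Summing over rounds gives
$$\sum_t\omega_t'H_{1,\tau_t}(f_t,f_t^\star)\le1+\beta^2Q+2\sum_tw_t\Delta_t^2.\tag{8}$$

**A potential identity.** For any recursion $S_{t+1}=S_t+w_tx_t\varepsilon_t$, put $V_t=S_t^\top\Sigma_t^{-1}S_t$ and $\delta_t=x_t^\top\Sigma_t^{-1}S_t$. The Sherman–Morrison formula gives
$$V_{t+1}=V_t+\frac{w_t(-\delta_t^2+2\delta_t\varepsilon_t+\xi_t\varepsilon_t^2)}{1+\xi_t}.\tag{9}$$
Decompose $\Delta_t=\delta_t^{\rm c}+\delta_t^{\rm n}$. The corruption part uses $S_1=0$ and $\varepsilon_t=c_t$. The noise part uses $S_1=-R^{-2}\theta^\star$ and $\varepsilon_t=\eta_t$.

**Corruption part.** Let $k_t=w_t\sigma_t|c_t|\le\omega_t'\bar\tau_t|c_t|/\beta$ and $U_t=V_t+\frac12\sum_{u<t}w_u(\delta_u^{\rm c})^2$. Since $|\delta_t^{\rm c}|\le\sigma_t\sqrt{V_t}$, identity (9) gives $U_{t+1}\le(\sqrt{U_t}+k_t)^2$. Hence
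$$\sum_tw_t(\delta_t^{\rm c})^2\le2\widetilde C^2/\beta^2.\tag{10}$$

**Noise part.** Let $N_\beta=\sum_tw_t(\delta_t^{\rm n})^2$, a bounded random variable. Given $\mathcal G_t$ and $a_t$, the noise has mean zero. Its variance is at most $f_t^\star$ because clean outcomes lie in $[0,1]$. As $V_1\le1$, identity (9) gives
$$\tfrac12\mathbb EN_\beta\le1+\mathbb E\sum_tw_t\xi_tf_t^\star .$$
Now use $f_t^\star\le f_t+|\Delta_t|$, $w_tf_t\le1$ and $w_t\sigma_t\le1/\beta$. With Cauchy–Schwarz and (10),
$$\sum_tw_t\xi_tf_t^\star\le Q+\frac1\beta\sum_tw_t\sigma_t|\Delta_t|\le Q+\sqrt{QN_\beta}+\frac{\sqrt{2Q}\,\widetilde C}{\beta^2}.$$
Since $\sqrt{QN_\beta}\le Q+N_\beta/4$, we conclude that
$$\mathbb EN_\beta\le12Q+6\sqrt Q\,\mathbb E\widetilde C/\beta^2.\tag{11}$$

**Choice of scale.** On each realization, take the smallest grid value with $\beta^2\ge\widetilde C/\sqrt Q$. It exists and satisfies $\beta^2\le1+2\widetilde C/\sqrt Q$. By (8) and (10), the minimum in the lemma is at most
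$$1+\beta^2Q+4N_\beta+8\widetilde C^2/\beta^2\le1+Q+10\sqrt Q\,\widetilde C+4\sum_{\beta'}N_{\beta'} .$$
The grid has $O(\ell)$ points and $\sum_{\beta'}\beta'^{-2}\le2$. Taking expectations and applying (11) completes the proof. ∎

### A.5 Proof of Proposition 2

For the joint net, $\log J\le Ks\ell$, and some predictor is always within $1/T$ of $f_t^\star$. By Lemma 1(b), its cumulative divergence is at most $1/\gamma\le1$. Proposition 1 gives the first cost.

For the other two estimators, write $\tau_{t,a}=1/(\gamma p_t(a))$. Lemma 1(d) gives
$$\mathbb E\sum_t\omega_tH_{p_t,1/\gamma}(\hat f_t,f_t^\star)\le\sum_a\mathbb E\sum_t\omega_t\mathbf 1\{a_t=a\}H_{1,\tau_{t,a}}(\hat f_t(a),f_t^\star(a)).$$
Adjoining $a_t$ to $\mathcal G_t$ does not change the conditional law of the outcomes. Proposition 1 therefore applies to each summand, with one action and this larger filtration. Its corruption term is
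$$\mathbb E\sum_t\omega_t\mathbf 1\{a_t=a\}\tau_{t,a}|c_t(a)|=\frac1\gamma\,\mathbb E\sum_t\omega_t|c_t(a)|.\tag{12}$$

For separate nets, $\log J\le s\ell$, and the same calculation bounds the expected approximation term by $1/\gamma$. For ridge, $\log J=O(\ell)$, Lemma 3 bounds the approximation term, and $\mathbb E\widetilde C$ is at most (12). Summing over $a$ gives the stated costs. ∎

## Appendix B. Proof of the Regret Guarantee

Let $T'$ be the number of active rounds. They form a prefix, and sums over $t$ in this appendix run over that prefix. Activity, $q_t$ and $\phi_t$ are $\mathcal F_{t-1}$-measurable.

### B.1 One-Round Comparison

**Lemma 4.** Let $r,\hat r\in[0,1]^K$, $v,\hat v\in\mathbb R_+^K$ and $\gamma\ge K_0$. Put $F=r-v$ and $\hat F=\hat r-\hat v$, both zero at null. Let $p$ be the distribution that Step 4 assigns to $\hat F$, and define
$$\mathsf H=\gamma H_{p,1/\gamma}(r,\hat r)+\gamma H_{p,1/\gamma}(v,\hat v).$$
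Then
$$\max_aF(a)-\sum_ap(a)F(a)\le2K_0/\gamma+5\mathsf H .$$

*Proof.* Let $\hat a$ maximize $\hat F$, and put $\delta(a)=\hat F(\hat a)-\hat F(a)$. The sampling rule gives
$$1/p(a)\le K_0+\gamma\delta(a)\ \text{ for all }a,\qquad\sum p\delta\le K/\gamma\le1 .$$
Since $\hat F(\hat a)\ge0$, we also have $\hat v\le1+\delta$.

Let $\nu$ be the sum of the two minimizers defining $\mathsf H$, and let $D(a)$ be the sum of the two corresponding coordinate terms. Then $\mathsf H=\nu+\gamma\sum pD$. On non-null actions, put $e=|r-\hat r|+|v-\hat v|$ and $S=r+\hat r+v+\hat v$. Cauchy–Schwarz gives
$$e\le\nu+\sqrt{SD}.\tag{13}$$

**Played action.** We have $S\le2+2\hat v+e\le4+2\delta+e$ and $\sqrt{SD}\le\gamma D+S/(4\gamma)$. Thus $\sum pe\le\mathsf H+(6+\sum pe)/(4\gamma)$. Since $\gamma\ge2$, it follows that $\sum pe\le2\mathsf H+2/\gamma$.

**Best action.** Let $a^\star$ maximize $F$, and put $X=F(a^\star)-\hat F(\hat a)\le1$. We claim that $X\le3\mathsf H+K_0/(2\gamma)$. This is immediate if $a^\star$ is null or $\mathsf H>1$.

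Otherwise $F(a^\star)\ge0$ implies $v(a^\star)\le1$. At $a^\star$ we then have $S\le4+\delta$ and $D\le\mathsf H/(\gamma p)\le\mathsf H(K_0/\gamma+\delta)$. By (13) and $\mathsf H\le1$,
$$X+\delta\le e\le\mathsf H+\tfrac12(K_0/\gamma+\delta)+\tfrac12(4+\delta)\mathsf H\le3\mathsf H+\frac{K_0}{2\gamma}+\delta ,$$
which proves the claim.

The quantity in the lemma equals $X+\sum p\delta+\sum p(\hat F-F)$. It is therefore at most $5\mathsf H+(K_0/2+K+2)/\gamma\le5\mathsf H+2K_0/\gamma$. ∎

### B.2 Cumulative Score Gap

Define the clean score $F_t(a)=r^0(a,x_t)-\sum_{i=1}^mZ_iq_{t,i}b_i^0(a,x_t)$, and let
$$\mathcal P=\mathbb E\sum_t\bigl[\max_aF_t(a)-F_t(a_t)\bigr],\qquad M=\sum_t\sum_{i=1}^m\phi_{t,i}q_{t,i}.$$

**Lemma 5.** $\mathcal P\le2K_0T/\gamma+5\gamma\mathcal E+\Phi\,\mathbb EM+10\alpha\,\mathbb EC_Z$.

*Proof.* Let $H_t^r$ and $H_{t,i}$ be the values of $H_{p_t,1/\gamma}$ between prediction and clean mean for the reward and for resource $i$. Lemmas 4 and 1(a), with $Z_i\le Z$, give
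$$\mathcal P\le\frac{2K_0T}\gamma+5\gamma\,\mathbb E\sum_t\Bigl(H_t^r+Z\sum_{i=1}^mq_{t,i}H_{t,i}\Bigr).$$
By (2), $\mathbb E\sum_tH_t^r\le\mathcal E+(\alpha/\gamma)\mathbb EC_Z$.

Consider an estimator for resource $i$ started at round $t_0$. While it is in use, $q_{t,i}=2q_{t_0,i}\omega_t$, and afterwards we assign it weight zero. Multiply (2) by the $\mathcal F_{t_0-1}$-measurable factor $2\phi_{t_0,i}q_{t_0,i}$, taken as zero on inactive rounds, and sum over $t_0$. This yields
$$\mathbb E\sum_tq_{t,i}H_{t,i}\le2\mathcal E\,\mathbb E\sum_t\phi_{t,i}q_{t,i}+\frac\alpha\gamma\,\mathbb E\sum_tq_{t,i}\max_a|c_{t,i}^b(a)|.$$
Sum over $i$, and use $Z\sum_{t,i}q_{t,i}\max_a|c_{t,i}^b(a)|\le C_Z$ and $10\gamma Z\mathcal E\le\Phi$. ∎

### B.3 Price Control and Stopping

Observed consumption is at most one per round, so the safety test keeps the observed use of resource $i$ at most $B_i$. Clean and observed use differ by at most $C_b$. This proves the resource claims of Theorem 1.

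**Lemma 6.** On every realization,
$$\sum_t\langle q_t,g_t\rangle\ge V^{\rm UB}\Bigl(1-\frac{T'}T\Bigr)+\Phi M-Z-\frac{11}2\Phi L-\frac{hT}{2\Phi}.$$

*Proof.* Put $\tilde g_t=g_t-\Phi\phi_t$ and $\eta=1/(4\Phi)$. Since $|g_{t,i}|\le h\le\Phi$, we have $|\eta\tilde g_{t,i}|\le1/2$. For each $i\in\{0,\dots,m\}$, the update implies
$$\prod_t(1+\eta\langle q_t,\tilde g_t\rangle)\ge\frac1{m+1}\prod_t(1+\eta\tilde g_{t,i}).$$
Using $z-z^2\le\log(1+z)\le z$ for $|z|\le1/2$, we obtain
$$\sum_t\langle q_t,g_t\rangle-\Phi M\ge\sum_t\tilde g_{t,i}-\eta\sum_t\tilde g_{t,i}^2-4\Phi L .$$

The weight $q_{t,i}$ starts at $1/(m+1)$ and more than doubles between consecutive restarts. Hence $\sum_t\phi_{t,i}\le L$. For $i\ge1$, observed feasibility gives
$$\sum_tg_{t,i}^2\le Z_i^2B_i+T(W/T)^2\le hT .$$
Thus $\sum_t\tilde g_{t,i}^2\le2hT+2\Phi^2L$ for every $i$, and
$$\sum_t\langle q_t,g_t\rangle\ge\Phi M+\max_i\sum_tg_{t,i}-\frac{11}2\Phi L-\frac{hT}{2\Phi}.$$

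If $T'=T$, choose $i=0$. Otherwise some resource $i$ has observed use above $B_i-1$, and then
$$\sum_tg_{t,i}\ge W-Z_i-WT'/T\ge V^{\rm UB}(1-T'/T)-Z.\qquad∎$$

### B.4 Insertion of the Benchmark and Assembly

*Proof of Theorem 1.* Average $F_t$ under an optimal benchmark policy. Since $q_t$ is fixed before $x_t$ and $Z_iB_i=W$,
$$\mathbb E\bigl[\max_aF_t(a)\mid\mathcal F_{t-1}\bigr]\ge\frac{V^{\rm UB}}T-\frac WT\sum_{i=1}^mq_{t,i}.$$
It follows that
$$\mathbb E\sum_tr^0(a_t,x_t)\ge V^{\rm UB}\frac{\mathbb ET'}T-\mathcal P+\mathbb E\sum_t\sum_{i=1}^mq_{t,i}\Bigl(Z_ib_i^0(a_t,x_t)-\frac WT\Bigr).$$
Clean noise has mean zero given $\mathcal G_t$ and $a_t$. The last expectation is therefore at least $\mathbb E\sum_t\langle q_t,g_t\rangle-\mathbb EC_Z$.

Apply Lemmas 5 and 6. The terms $\Phi\,\mathbb EM$ cancel, leaving
$$\begin{aligned}\operatorname{Reg}(T)&\le\frac{2K_0T}\gamma+5\gamma\mathcal E+Z+55\gamma h\mathcal EL+\frac T{20\gamma\mathcal E}+(10\alpha+1)\mathbb EC_Z\\&\le\frac{3K_0T}\gamma+61\gamma h\mathcal EL+(10\alpha+1)\mathbb EC_Z .\end{aligned}$$

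If $\gamma=\sqrt{K_0T/(20h\mathcal EL)}$, the theorem follows from $3\sqrt{20}+61/\sqrt{20}<28$. Otherwise $T<20hK_0\mathcal EL$, and $\operatorname{Reg}(T)\le T\le\sqrt{20hK_0\mathcal ELT}$. ∎

## Appendix C. Proof of the Lower Bound

### C.1 The Clean Term

We apply the change-of-measure argument of Auer et al. (2002) to consumption.

**Instances.** Let $N=(s-1)\lfloor K/2\rfloor$, $\pi=2B/T\le1/2$ and $\epsilon\in(0,1/2]$. Split $[N]$ into $s-1$ blocks of size $\lfloor K/2\rfloor$. Independently for each block, draw a uniform injection into $[K]$. Let $a(k)$ be the action assigned to $k$.

The context is $(e_0+e_k)/\sqrt2$, with $k$ uniform on $[N]$ and $e_0,\dots,e_N$ distinct coordinate vectors. Set
$$\mu_a^\star=\sqrt2\,e_0,\qquad w_a^\star=\sqrt2\,\pi\Bigl(e_0-\epsilon\sum_{k:a(k)=a}e_k\Bigr).$$
These vectors are $s$-sparse and have norm at most $\sqrt s$. Every non-null action has reward one. Consumption is Bernoulli, with mean $\pi(1-\epsilon)$ for the assigned action and $\pi$ for the others. There is no corruption.

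**Reduction to identification.** Playing $a(k)$ with probability $1/(2(1-\epsilon))$ is feasible for the benchmark, so $V^{\rm UB}\ge T(1+\epsilon)/2$. Let $n$ and $n^\star$ be the expected numbers of non-null plays and of assigned-action plays, averaged over instances. Budget feasibility gives $\pi(n-\epsilon n^\star)\le B$, that is, $n\le T/2+\epsilon n^\star$. The average regret is therefore at least $\epsilon(T/2-n^\star)$.

**Information bound.** Fix $k$, and condition on the context sequence and on all other assignments. Then $a(k)$ is uniform on a set of $K'=K-\lfloor K/2\rfloor+1\ge\max\{3,K/2\}$ actions. Let $n_k$ count the occurrences of context $k$, and let $n_{k,a}$ count the plays of $a$ there.

Write $\mathbb E_a$ for expectation when $a(k)=a$, and $\mathbb E_0$ when no action is discounted at $k$. Bounding relative entropy by the $\chi^2$ divergence gives $\operatorname{kl}(\pi,\pi(1-\epsilon))\le4\pi\epsilon^2$. The chain rule and Pinsker's inequality then yield
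$$\mathbb E_an_{k,a}\le\mathbb E_0n_{k,a}+n_k\sqrt{2\pi\epsilon^2\,\mathbb E_0n_{k,a}} .$$
Averaged over the $K'$ possible actions, this is at most $n_k/K'+\epsilon n_k^{3/2}\sqrt{2\pi/K'}$.

Since $T\ge N$, we have $\mathbb En_k^2\le2(T/N)^2$, and so $\mathbb En_k^{3/2}\le2(T/N)^{3/2}$. Summing over $k$ gives
$$n^\star\le T/3+4\epsilon T\sqrt{B/(NK')} .$$
Choose $\epsilon=\min\{1/2,\sqrt{NK'/B}/48\}$. The average regret is then at least $\epsilon T/12$. Because $NK'\ge sK^2/12$ and $T/\sqrt B=\sqrt{ZT}$, some instance has regret at least $C^{-1}\min\{T,K\sqrt{sZT}\}$.

### C.2 The Corruption Term

This part is the standard indistinguishability argument (see Lykouris et al. 2018). Use a constant unit context and zero consumption. Exactly one of actions $1$ and $2$ has reward one, and all other rewards are zero.

The adversary reports zero rewards during the first $\lfloor\min\{\Gamma,T\}\rfloor$ rounds, so $C_Z\le\Gamma$. The two instances give identical feedback during those rounds. One of them therefore has regret at least $\lfloor\min\{\Gamma,T\}\rfloor/2$.

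The bound of Section C.1 is at least a positive constant, so it absorbs the rounding. Taking the larger of the two bounds proves Theorem 2. ∎
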